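# A logarithmic limit for learning rings of nonlinear tanks with quadratic incremental certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free parametrizations of incrementally $L_2$-bounded networks assign a gain budget to each sub-operator. We determine how much general quadratic supply rates can improve on such budgets for rings of $N\ge3$ identical nonlinear tanks. A fraction $\rho$ of each outflow feeds the next tank, and the slope of the outflow law varies by a factor $K>1$. The ring has finite incremental gain for every $\rho<1$.

We consider models that use the same flow interconnection, are certified by incremental quadratic supply rates admitting the zero operator, and are tested on inputs of unrestricted sign and size. With constant supply rates, arbitrarily accurate models exist only up to $\rho=\Theta(K^{-1/2})$. With arbitrary continuous frequency-dependent supply rates, the threshold is asymptotic to $\pi/(2\ln K)$ as $K$ and $N$ grow. The obstruction is independent of the size and architecture of the sub-operators. An explicit frequency weight attains the constant.

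## I. Introduction

Massai, Saccani, Furieri and Ferrari-Trecate [1] identify networked nonlinear systems by interconnecting trainable sub-operators. They assign local incremental gains so that a dissipativity inequality holds for every value of the parameters. Training is then unconstrained, and every iterate has a prescribed incremental $L_2$ gain. They test the method on three tanks with recirculation, and they propose other forms of dissipativity as an extension.

Such a method can be conservative in two ways. The formula for the gains may miss solutions of the dissipativity inequality, which a better formula can repair. The inequality itself may also exclude every model close to the true system. We study this second effect on rings of tanks, for gain budgets and for their quadratic extensions.

### Related works

The construction of [1] combines the compositional test of [2] with freely parametrized sub-operators such as recurrent equilibrium networks (RENs) [3]. Later versions, stated for the non-incremental gain, allow more general couplings [4] and reduce conservatism through the norm of the coupling matrix [5]. A related network small-gain theorem is given in [6]. In incremental form, all these tests use constant quadratic supply rates. Integral quadratic constraints (IQCs) [7], [2] are the frequency-dependent generalization.

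Incremental properties are known to be more restrictive than non-incremental ones. Standard multipliers need not preserve incremental positivity [8], and passive nonlinear elements need not be incrementally passive [9]. Incremental bounds for nonlinear lags and cascades appear in [10], and IQCs for sample-and-hold operators in [11]. Monotone flow networks are nonexpansive in $\ell_1$ [12], and $\ell_1$ contraction is used for identification in [13]. We are not aware of an earlier limit for tank networks that covers dynamic multipliers and approximate models, or of a multiplier attaining such a limit.

We borrow three ideas. The factor $\cos(\pi/N)$ below is that of the secant criterion [14]. Excluding a class of multipliers through finitely many frequencies is a duality argument in the spirit of [15]. Our upper bound uses a discrete form of the embeddings $\dot B^{1/2}_{2,1}\subset V^2\subset \dot B^{1/2}_{2,\infty}$ for functions of bounded 2-variation [16]. We prove the versions we need.

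### Contributions

For the rings, models and certificates of Sections II and III, we locate the largest $\rho$ at which arbitrarily accurate identification is possible.

| Requirement on the model | Threshold for $\rho$ |
|---|---|
| Gain budgets, chosen optimally | exactly $1/\gamma_*$, with $\gamma_*\in[\sqrt K/2,\sqrt K]$ explicit |
| Constant quadratic supply rates | at most $1/(\gamma_*\cos(\pi/N))$ |
| Frequency-dependent quadratic supply rates | $(1+o(1))\,\pi/(2\ln K)$ as $K,N\to\infty$ |
| Finite incremental gain only | $1$ |

The third line is the main result. It combines an impossibility theorem with a matching filtered version of the parametrization in [1]. We also show that for every $K>1$ some stable ring cannot be approximated by models with such certificates.

## Notation

Signals are real sequences on $\mathbb N$, extended by zero to $\mathbb Z$, unless stated otherwise. We write $\|u\|$ for the $\ell_2$ norm, $\nabla u(t)=u(t+1)-u(t)$, and
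$$\operatorname{rms}(u)=\limsup_{n\to\infty}\Big(\frac1n\sum_{t<n}u(t)^2\Big)^{1/2}.$$
The Fourier transform is $\hat u(\omega)=\sum_tu(t)e^{-j\omega t}$. An integral without limits means $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. We put $\Omega=|e^{j\omega}-1|$ and $\|u\|_W^2=\int W|\hat u|^2$.

For a $P$-periodic sequence, $\langle u\rangle$ is its mean, $\omega_k=2\pi k/P$, and $u[k]=\langle u(t)e^{-j\omega_kt}\rangle$, with $k$ taken modulo $P$.

## II. Preliminaries

**Definition 1.** A *sub-operator* is a causal map $\Sigma$ on scalar signals such that $\Sigma(0)=0$ and, for some finite $\gamma$,
$$\|\Sigma u-\Sigma u'\|\le\gamma\|u-u'\|\qquad\text{for all }u,u'\in\ell_2.$$
The least such $\gamma$ is its *incremental gain*. A *model* consists of $N$ sub-operators coupled by
$$y_i=\Sigma_iu_i,\qquad u=My+d,\tag{1}$$
where (1) has a unique solution for each $d$.

No bound is placed on the number of states or parameters. By causality, the gain inequality also holds for rms values.

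**Definition 2.** A *quadratic certificate* for a model is a family of supply rates
$$\sigma_i(\omega;u,y)=p_i(\omega)|u|^2+2\operatorname{Re}\big(q_i(\omega)\bar uy\big)-r_i(\omega)|y|^2$$
with coefficients continuous on the circle, $p_i\ge0$ and $r_i$ real, that satisfies two conditions.

- **(C1)** For all $u,u'\in\ell_2$, the increments $\Delta u=u-u'$ and $\Delta y=\Sigma_iu-\Sigma_iu'$ obey $\int\sigma_i(\omega;\widehat{\Delta u},\widehat{\Delta y})\ge0$.
- **(C2)** For some finite $\gamma_M$, all $\omega$ and all $y,d\in\mathbb C^N$,
$$\sum_i\sigma_i\big(\omega;(My+d)_i,y_i\big)\le\gamma_M^2|d|^2-|y|^2.$$

The certificate is *static* if its coefficients do not depend on $\omega$.

**Remark 1.** The condition $p_i\ge0$ says that the zero operator satisfies (C1), as in the usual IQC theorem [7]. Summing an incremental dissipation inequality from rest gives (C1), whatever the shape of the storage function. Hence the models of [1] with scalar ports have the static certificate $\sigma_i=\alpha_i(\gamma_i^2|u|^2-|y|^2)$. Definition 2 also covers passivity and supply rates built from stable rational filters of any order, subject to $p_i\ge0$.

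We repeatedly use Schur's test: a kernel with absolute row sums at most $A$ and absolute column sums at most $B$ has $\ell_2$ norm at most $\sqrt{AB}$.

## III. Setting, models, and problem formulation

Fix $0<a<b\le1$ and put $K=b/a$. Let $\phi\in C^1(\mathbb R)$ satisfy $\phi(0)=0$, $\min\phi'=a$ and $\max\phi'=b$. The *tank* $T:u\mapsto y$ is
$$x(t+1)=x(t)-y(t)+u(t),\qquad y(t)=\phi(x(t)),\qquad x(0)=0.\tag{2}$$
Here $x$, $u$ and $y$ are the volume, inflow and outflow, measured from an equilibrium. The difference of two trajectories solves
$$x(t+1)=(1-\kappa_t)x(t)+u(t),\qquad y(t)=\kappa_tx(t),\qquad\kappa_t\in[a,b],\tag{3}$$
where $\kappa_t$ is a secant slope of $\phi$.

The *ring* consists of $N\ge3$ tanks coupled by
$$u_i=\rho y_{i-1}+d_i,\qquad0<\rho<1,\tag{4}$$
with indices modulo $N$. We write $c=\cos(\pi/N)$. Every ring belongs to the class of systems that [1] sets out to parametrize.

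**Proposition 1.** For every $N$, the incremental gain of the ring from $d$ to $y$ is at most $2\sqrt K(1-\rho)^{-3/2}$.

*Proof.* The increments obey (3) and (4), a linear system with a nonnegative kernel. For $d\ge0$, the total volume is nonnegative and changes by $\sum_i(d_i-(1-\rho)y_i)$ at each step. The column sums are therefore at most $1/(1-\rho)$.

For the row sums, take $d\equiv1$, $\beta=\sqrt\rho$ and $z_i=\sum_{m\ge0}\beta^mx_{i-m}$. Then
$$\nabla z_i=-y_i-(1-\beta)\sum_{m\ge1}\beta^my_{i-m}+\frac1{1-\beta}\le-a(1-\beta)z_i+\frac1{1-\beta}.$$
Thus $y_i\le bz_i\le K/(1-\beta)^2\le4K/(1-\rho)^2$. Schur's test concludes the proof. ∎

Consider a model with the same coupling (4) and arbitrary, possibly different, sub-operators. Let $y$ and $\tilde y$ be the responses of the ring and of the model to $d$. The error of the model is
$$\mathcal E=\sup_d\ \frac{\max_i\operatorname{rms}(y_i-\tilde y_i)}{1+\max_i\operatorname{rms}(d_i)},$$
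where $d$ ranges over all inputs with finite rms.

**Problem 1.** Find the supremum $\rho_{\rm dyn}$ of the $\rho<1$ for which models with a quadratic certificate achieve arbitrarily small $\mathcal E$. Find the corresponding value $\rho_{\rm st}$ for static certificates.

These thresholds bound every parametrization that relies on such certificates, even with unlimited data and exact optimization.

## IV. Main results

### A. A lower bound on the identification error

We first show that, on a ring, the cross terms $q_i$ are worth at most a factor $1/c$.

**Proposition 2.** Suppose that $p_i\ge0$ and that (C2) holds for the coupling (4) at a fixed frequency. Then there are numbers $0<w_i\le r_i$ such that
$$\sigma_i(u,y)\le\frac{w_{i-1}}{(c\rho)^2}|u|^2-w_i|y|^2\qquad\text{for all }u,y\in\mathbb C.\tag{5}$$

*Proof.* Let $\vartheta\in[-\pi,\pi]$ equal $\sum_i\arg q_i$ modulo $2\pi$, with $\arg0=0$. Choose phases such that $\arg q_i+\theta_i-\theta_{i-1}\equiv\vartheta/N$ for all $i$. Apply (C2) with $d=0$ and $y_i=\xi_ie^{j\theta_i}$, where $\xi_i\ge0$. Since $\cos(\vartheta/N)\ge c$,
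$$\xi^\top Q\xi:=\sum_i\big(\rho^2p_i\xi_{i-1}^2+2c\rho|q_i|\xi_{i-1}\xi_i-r_i\xi_i^2\big)\le-|\xi|^2.$$
The symmetric matrix $Q$ has nonnegative off-diagonal entries, so this inequality extends to all real $\xi$. Hence $-Q$ is a positive definite M-matrix, and its inverse is entrywise nonnegative. The vector $\zeta=-Q^{-1}\mathbf 1$ is positive and satisfies $Q\zeta<0$.

Put $w_i=r_i-c\rho|q_i|\zeta_{i-1}/\zeta_i$. Row $i-1$ of $Q\zeta<0$ reads
$$w_{i-1}>\rho^2p_i+c\rho|q_i|\zeta_i/\zeta_{i-1}\ge0.$$
Inequality (5) now follows from $c^2p_i\le p_i$ and
$$2|u||y|\le\frac{\zeta_i}{c\rho\zeta_{i-1}}|u|^2+\frac{c\rho\zeta_{i-1}}{\zeta_i}|y|^2.\qquad∎$$

For a static certificate, the weights $w_i$ can be chosen independently of $\omega$. The relevant quantity is then the gain of one tank.

**Proposition 3.** Define
$$\gamma_*^2=\frac{(a+b)(a+b-2ab)}{2ab(2-a-b)}.\tag{6}$$
Then $\frac{1+K}{2\sqrt K}\le\gamma_*\le\sqrt K$, and $T$ has incremental gain at most $\gamma_*$. For each $0<g<\gamma_*$, system (3) has a periodic solution $(\kappa,u,x,y)$ with $u\ne0$ and
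$$\sum_k|y[k]|^2>g^2\sum_k|u[k]|^2.\tag{7}$$

*Proof.* Let $\alpha=\frac{a+b-2ab}{2-a-b}$ and $\beta=\frac{a+b}{2-a-b}$. The number $\alpha$ is the average of $a$ and $b$ with weights $1-b$ and $1-a$. So $\alpha\in[\frac{a+b}2,b]$, which gives the bounds on $\gamma_*$. Direct calculation shows that
$$\frac1\alpha=\frac1\beta+\frac1{\gamma_*^2},\qquad\kappa^2+\beta(1-\kappa)^2-\alpha=(1+\beta)(\kappa-a)(\kappa-b).$$
By Cauchy–Schwarz, $\alpha(z+u)^2\le\beta z^2+\gamma_*^2u^2$. Taking $z=(1-\kappa_t)x(t)$ yields
$$\alpha x(t+1)^2-\alpha x(t)^2\le\gamma_*^2u(t)^2-y(t)^2,$$
which proves the gain bound.

Equality holds when $\kappa_t\in\{a,b\}$ and $u=\beta z/\gamma_*^2$. Such a step multiplies $x$ by $(1-\kappa_t)\beta/\alpha$. This factor exceeds $1$ for $\kappa_t=a$ and lies in $[0,1)$ for $\kappa_t=b$.

Start at $x=1$ and take $n$ such steps with slope $a$. Continue with slope $b$ until $x\le1$. Return to $x=1$ in one more step, using slope $b$ and an input in $[0,1]$. Over this period, $\gamma_*^2\sum u^2-\sum y^2\le\gamma_*^2$. Since $\sum u^2\to\infty$ with $n$, Parseval's identity gives (7). ∎

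To defeat all frequency weights at once, we need an input that is amplified at every one of its harmonics. Let $g_*=g_*(a,b)$ be the supremum of the $g$ for which (3) has a periodic solution with $u\neq0$ and
$$|y[k]|>g|u[k]|\qquad\text{whenever }u[k]\ne0.\tag{8}$$

**Proposition 4.** We have $g_*>1$. Moreover, there are absolute constants $C,K_0$ such that
$$g_*\ge\frac2\pi\ln K-C\ln\ln K\qquad\text{for }K\ge K_0.$$

*Proof.* For the first claim, let $\omega=2\pi/P$ with $P$ large. Take $u=\cos\omega t$ and $1/\kappa_t=\tau_0-\tau_1\sin2\omega t$, where $\tau_0+\tau_1=1/a$ and $\tau_0-\tau_1=1/b$.

For the periodic solution, $e=x-u/\kappa$ obeys $e(t+1)=(1-\kappa_t)e(t)-\nabla(u/\kappa)(t)$. Thus $e=O(\omega)$ for fixed $a,b$. Since $y=u-\nabla x$, summation by parts gives
$$\operatorname{Re}y[1]=\langle yu\rangle=\tfrac12+\big\langle x(t)(u(t)-u(t-1))\big\rangle=\tfrac12+\tfrac14\tau_1\omega+O(\omega^2).$$
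The only nonzero coefficients of $u$ are $u[\pm1]=\frac12$, so $g_*>1$.

For the second claim, we let the tank alternate between holding and emptying. All implied constants in the rest of the proof are absolute. For large $K$, set
$$\delta=\frac1{\ln K},\qquad n=\Big\lceil\frac{\ln(1/\delta)}b\Big\rceil,\qquad L=\Big\lfloor\frac\delta a\Big\rfloor,\qquad H=\Big\lfloor\frac{\delta L}{\pi n}\Big\rfloor.$$
Since $b\le1$, we have $L\ge\delta/(2a)$ and $n\le2\ln(1/\delta)/b$. Hence $\ln H\ge\ln K-O(\ln\ln K)$, and $n,H<L$.

Let $\kappa_t=b$ when $(t\bmod L)<n$, and $\kappa_t=a$ otherwise. With period $P=2L$, define
$$U(t)=\sum_{\substack{1\le k\le H\\k\text{ odd}}}\frac{\cos(\pi kt/L)}k,\qquad u=\nabla U,\qquad h=U(0)\ge\max\{1,\tfrac12\ln H\}.$$
Let $Y$ be the bounded solution on $\mathbb Z$ of $Y(t+1)=(1-\kappa_t)Y(t)+\kappa_tU(t)$. Then $x=U-Y$ and $y=\nabla Y$ solve (3). Also $|Y|\le h$, $|x|\le2h$ and $Y(t+L)=-Y(t)$.

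We have
$$\sum_{0\le t<n}|u(t)|\le\frac{\pi Hn}L\le\delta,\qquad\sum_{0\le t<n}|y(t)|\le3h,\qquad\sum_{n\le t<L}|y(t)|\le2haL\le2h\delta.\tag{9}$$
The middle estimate follows by summing $|x(t+1)|\le|x(t)|-|y(t)|+|u(t)|$.

Since $(1-b)^n\le\delta$, we get $|x(n)|\le2h\delta+\delta$. Also $|U(n)-h|\le\delta$. Therefore $Y(n)=h+O(h\delta)$, and by (9) the same holds for $Y(L)$. It follows that
$$\sum_{0\le t<L}y(t)=2Y(L)=2h+O(h\delta).$$

Now let $k$ be odd with $|k|\le H$. For $0\le t<n$ we have $|e^{-j\pi kt/L}-1|\le\delta$. Using (9) again,
$$y[k]=\frac1L\sum_{0\le t<L}y(t)e^{-j\pi kt/L}=\frac{2h}L(1+O(\delta)),$$
whereas
$$|u[k]|=\frac{|e^{j\pi k/L}-1|}{2|k|}\le\frac\pi{2L}.$$
All other coefficients of $u$ vanish. Thus $g_*\ge\frac{4h}\pi(1-O(\delta))$, which proves the claim. ∎

These periodic solutions rule out the exact ring and also every model near it.

**Theorem 1.** Fix $\phi$ and $0<g<g_*$. There is $\varepsilon=\varepsilon(\phi,g)>0$ such that, whenever $N\ge3$, $\rho<1$ and
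$$\rho\,g\cos(\pi/N)\ge1,$$
every model with coupling (4) and a quadratic certificate has $\mathcal E\ge\varepsilon$. For static certificates, the same holds for every $0<g<\gamma_*$.

In particular, $\varepsilon$ does not depend on $N$, on the sub-operators, on the supply rates or on the certified gain $\gamma_M$.

*Proof.* We treat both statements together. "The strict inequality" means (8) in the general case and (7) in the static case.

*Step 1: two experiments on the tank.* Take a $P$-periodic solution of (3), with slopes $\kappa$, input $v_0$ and output $\eta_0$, that satisfies the strict inequality. Choose a periodic $\bar x$ with $\phi'(\bar x(t))=\kappa_t$. Put
$$u'=\nabla\bar x+\phi(\bar x),\qquad u=u'+sv_0,\qquad s>0.$$
The map $x\mapsto x-\phi(x)$ is a contraction, so each input drives (2) exponentially to a unique periodic trajectory. For $u'$ this trajectory is $\bar x$.

The two periodic states differ by at most $s\max|v_0|/a$. Their secant slopes therefore tend to $\kappa_t$ as $s\to0$, and the periodic outputs differ by $\eta=s\eta_0+o(s)$. Fix $s$ so small that the pair $v=sv_0$, $\eta$ satisfies the strict inequality. Choose $\varepsilon_0>0$ so that the inequality survives any change of at most $2\varepsilon_0$ in each $\eta[k]$.

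*Step 2: some sub-operator fails one experiment.* Suppose, for a contradiction, that for all $i$
$$\operatorname{rms}(\Sigma_iu-Tu)<\varepsilon_0\quad\text{and}\quad\operatorname{rms}(\Sigma_iu'-Tu')<\varepsilon_0.$$
Let $\eta_{i,n}$ be the $P$-periodic sequence obtained by averaging $\Sigma_iu-\Sigma_iu'$ over its first $n$ periods. Along a subsequence, $\eta_{i,n}\to\eta_i$ with $|\eta_i[k]-\eta[k]|\le2\varepsilon_0$. We claim that
$$\sum_k\sigma_i\big(\omega_k;v[k],\eta_i[k]\big)\ge0.\tag{10}$$

Let $1_n$ be the indicator of $[0,nP)$, and apply (C1) to $1_nu$ and $1_nu'$. Write the output difference as $1_n\eta_{i,n}+e_n$. Finite gain gives $\|e_n\|=O(\sqrt n)$. By causality, $e_n$ is orthogonal to $1_nf$ for every $P$-periodic $f$.

For a Fourier multiplier $m$ with continuous symbol,
$$\|m(1_nf)-1_n(mf)\|=o(\sqrt n),$$
uniformly over bounded sets of $P$-periodic $f$. Indeed, the left side is $O(1)$ for trigonometric polynomials, and uniform approximation gives the general case.

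Consequently, the terms of (C1) that are linear in $e_n$ are $o(n)$. The quadratic term $-\int r_i|\hat e_n|^2$ is nonpositive by Proposition 2. Dividing by $nP$ and passing to the limit proves (10).

Apply Proposition 2 at each $\omega_k$, obtaining weights $w_{i,k}$, and put $A_i=\sum_kw_{i,k}|v[k]|^2>0$. In the static case, take the weights independent of $k$. The strict inequality, (5) and (10) give
$$g^2A_i<\sum_kw_{i,k}|\eta_i[k]|^2\le\frac{A_{i-1}}{(c\rho)^2}.$$
Since $gc\rho\ge1$, we get $A_i<A_{i-1}$ all around the ring, which is impossible. So one of the two inputs, which we now call $u$, satisfies
$$E:=\max_i\operatorname{rms}(\Sigma_iu-Tu)\ge\varepsilon_0.$$

*Step 3: the error appears in closed loop.* Set $\tilde y_i=\Sigma_iu$ and $d_i=u-\rho\tilde y_{i-1}$. Then $\tilde y$ is the response of the model to $d$. The response of the ring satisfies
$$y_i=T\big(u+\rho(y_{i-1}-\tilde y_{i-1})\big).$$
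Proposition 3 gives $E\le(1+\gamma_*)\max_i\operatorname{rms}(y_i-\tilde y_i)$.

Let $B$ be the larger value of $\operatorname{rms}(u)+\operatorname{rms}(Tu)$ over the two inputs. Then $\operatorname{rms}(d_i)\le B+E<\infty$, and
$$\mathcal E\ge\frac{E}{(1+\gamma_*)(1+B+E)}\ge\frac{\varepsilon_0}{(1+\gamma_*)(1+B+\varepsilon_0)}=:\varepsilon.\qquad∎$$

### B. A parametrization that attains the limit

We now show that the constant $2/\pi$ in Proposition 4 is optimal. Consider the weight
$$W(\omega)=\frac a{a^2+\Omega^2}+\frac2\pi\int_a^b\frac{d\mu}{\mu^2+\Omega^2}+\frac b{b^2+\Omega^2}.\tag{11}$$
For $a\ll\Omega\ll b$ it is close to $1/\Omega$, the squared magnitude of a half-order integrator.

Given any $\kappa:\mathbb Z\to[a,b]$, let $T_\kappa$ be the bounded operator on $\ell_2(\mathbb Z)$ defined by (3). Let $S_sy(t)=\sum_{t\le\tau<t+s}y(\tau)$ be the volume delivered in a window of length $s$, with $S_0=0$.

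**Proposition 5.** For real $f\in\ell_2(\mathbb Z)$ and integers $s\ge1$,
$$\|S_sT_\kappa\nabla f\|^2\le4s\|f\|\|\nabla f\|,\tag{12}$$
$$\|S_sT_\kappa\nabla f\|^2\le4sb\|f\|^2,\tag{13}$$
$$\|S_sT_\kappa f\|^2\le s(s+1/a)\|f\|^2.\tag{14}$$

*Proof.* As in the proof of Proposition 4, $T_\kappa\nabla f=\nabla Y$, where
$$Y(t)=\sum_{\tau<t}G(t,\tau)f(\tau),\qquad G(t,\tau)=\kappa_\tau\prod_{\tau<l<t}(1-\kappa_l).$$
Thus $S_sT_\kappa\nabla f(t)=Y(t+s)-Y(t)$.

Mark each time $l$ independently with probability $\kappa_l$, and let $\tau(t)$ be the last marked time before $t$. Then $\tau(\cdot)$ is nondecreasing and $Y(t)=\mathbb Ef(\tau(t))$. The function $F=f|f|$ satisfies
$$(f(t')-f(t))^2\le2|F(t')-F(t)|,\qquad\sum_t|\nabla F(t)|\le2\|f\|\|\nabla f\|.$$
As $t$ runs through one residue class modulo $s$, the intervals $[\tau(t),\tau(t+s))$ are disjoint. Jensen's inequality therefore gives
$$\sum_t(Y(t+s)-Y(t))^2\le2\,\mathbb E\sum_t|F(\tau(t+s))-F(\tau(t))|\le2s\sum_t|\nabla F(t)|.$$
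This proves (12).

For (13), set $G(t,\tau)=0$ when $t\le\tau$. The kernel $G(t+s,\tau)-G(t,\tau)$ has absolute row sums at most $2$. The sequence $G(\cdot,\tau)$ jumps to $\kappa_\tau\le b$ and then decreases to zero, so the absolute column sums are at most $2bs$. Schur's test applies.

For (14), the kernel of $S_sT_\kappa$ is nonnegative, with column sums $s$. Its row sums are its response to $f\equiv1$. For that input $0\le x\le1/a$, so $S_sy(t)=s+x(t)-x(t+s)\le s+1/a$. Schur's test applies again. ∎

**Theorem 2.** Let $\bar g=\frac2\pi\ln K+3$. There is a causal finite impulse response filter $\Psi$, depending only on $a$ and $b$ and having a stable causal inverse, with the following properties.

1. For every tank (2) with $a\le\phi'\le b$, the operator $\Psi T\Psi^{-1}$ has incremental gain at most $\bar g$.

2. Let $M\in\mathbb R^{N\times N}$, $\gamma_M>0$ and $\chi=\max|\Psi|/\min|\Psi|$, with extrema over frequency. Let $R_i$ be any sub-operators with incremental gain at most $\gamma$, and set
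$$\Sigma_i=\Psi^{-1}R_i\Psi,\qquad\text{where }\gamma=\frac{\gamma_M}{\chi+\gamma_M\|M\|}.\tag{15}$$
The resulting model is well posed, has incremental gain at most $\gamma_M$, and has a quadratic certificate.

3. If $\bar g\|M\|<1$ and $\gamma_M\ge\chi\bar g/(1-\bar g\|M\|)$, the class (15) contains every network of tanks from part 1 coupled through $M$.

*Proof.* Put $\Lambda=\frac1\pi\ln K$ and
$$\|y\|_{(\mu)}^2=\int\frac{2\mu}{\mu^2+\Omega^2}|\hat y|^2.$$
By (11),
$$\|y\|_W^2=\tfrac12\|y\|_{(a)}^2+\int_a^b\|y\|_{(\mu)}^2\frac{d\mu}{\pi\mu}+\tfrac12\|y\|_{(b)}^2\le(\Lambda+1)\max_{a\le\mu\le b}\|y\|_{(\mu)}^2.\tag{16}$$

*Step 1: one output scale.* Fix $\mu\in[a,b]$, and let $\theta\in(0,1)$ solve $(1-\theta)^2=\mu^2\theta$. Let $s$ be a random integer with law $\frac{1-\theta}{1+\theta}\theta^{|s|}$. Then
$$\mathbb E\cos s\omega=\frac{\mu^2}{\mu^2+\Omega^2},\qquad\mu\,\mathbb E|s|=\frac{2\sqrt\theta}{1+\theta}\le1,\qquad\mathbb Es^2=\frac2{\mu^2}.$$
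The filter $S_{|s|}$ has squared magnitude $(2-2\cos s\omega)/\Omega^2$. Hence $\|y\|_{(\mu)}^2=\mu\,\mathbb E\|S_{|s|}y\|^2$. Averaging (12)–(14) gives
$$\|T_\kappa\nabla f\|_{(\mu)}^2\le4\min\big\{\|f\|\|\nabla f\|,\ b\|f\|^2\big\},\qquad\|T_\kappa f\|_{(\mu)}^2\le\frac3a\|f\|^2.\tag{17}$$

*Step 2: splitting the input.* For $\Omega>0$, define
$$m_-=\frac2\pi\arctan\frac a\Omega,\qquad m_\lambda=\frac2\pi\frac{\lambda\Omega}{\lambda^2+\Omega^2},\qquad m_+=\frac2\pi\arctan\frac\Omega b.$$
These symbols satisfy $m_-+\int_a^bm_\lambda\frac{d\lambda}\lambda+m_+=1$. Since $\frac2\pi z\le\sin z$ on $[0,\frac\pi2]$,
$$m_-^2\le\frac{a^2}{a^2+\Omega^2},\qquad m_+^2\le\frac{\Omega^2}{b^2+\Omega^2}.$$
Given $u\in\ell_2$, define real sequences in $\ell_2(\mathbb Z)$ by
$$\hat f_-=m_-\hat u,\qquad\hat f_\lambda=\frac{m_\lambda\hat u}{e^{j\omega}-1},\qquad\hat f_+=\frac{m_+\hat u}{e^{j\omega}-1}.$$
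Then $u=f_-+\int_a^b\nabla f_\lambda\frac{d\lambda}\lambda+\nabla f_+$. The pieces obey
$$\frac3a\|f_-\|^2\le\frac32\|u\|_{(a)}^2,\qquad4b\|f_+\|^2\le2\|u\|_{(b)}^2,$$
$$4\|f_\lambda\|\|\nabla f_\lambda\|\le2\lambda\|f_\lambda\|^2+\frac2\lambda\|\nabla f_\lambda\|^2=\frac4{\pi^2}\|u\|_{(\lambda)}^2.$$
By (17), the triangle inequality and Cauchy–Schwarz,
$$\|T_\kappa u\|_{(\mu)}\le\sqrt{\tfrac32}\,\|u\|_{(a)}+2\int_a^b\|u\|_{(\lambda)}\frac{d\lambda}{\pi\lambda}+\sqrt2\,\|u\|_{(b)}\le\sqrt{4\Lambda+7}\,\|u\|_W.$$
Together with (16), this gives
$$\|T_\kappa u\|_W^2\le(\Lambda+1)(4\Lambda+7)\|u\|_W^2.\tag{18}$$

*Step 3: the filter.* The constant in (18) is strictly smaller than $(2\Lambda+3)^2=\bar g^2$. The weight $W$ is even, positive and continuous. So (18) holds with constant $\bar g^2$ when $W$ is replaced by a sufficiently close positive even trigonometric polynomial.

By the Fejér–Riesz theorem, this polynomial equals $|\Psi|^2$ for a real causal finite filter with a stable causal inverse. The increments of (2) obey (3), and part 1 follows.

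*Step 4: the network.* The filter $\Psi$ commutes with $M$, so the filtered signals obey (1) with sub-operators $R_i$. Put $\vartheta=\gamma\|M\|<1$. The loop is a contraction on every finite horizon and is therefore well posed. Moreover,
$$\|\Psi\Delta y\|\le\frac\gamma{1-\vartheta}\|\Psi\Delta d\|=\frac{\gamma_M}\chi\|\Psi\Delta d\|,$$
which gives the gain bound. The supply rates
$$\sigma_i=\frac{|\Psi|^2}{(1-\vartheta)\min|\Psi|^2}\big(\gamma^2|u|^2-|y|^2\big)$$
satisfy (C1). They satisfy (C2) because $\gamma^2|My+d|^2\le\vartheta|y|^2+\frac{\gamma^2}{1-\vartheta}|d|^2$. This proves part 2.

Under the assumptions of part 3 we have $\gamma\ge\bar g$. We may therefore take $R_i=\Psi T_i\Psi^{-1}$, where $T_i$ is the $i$th tank. ∎

The two theorems answer Problem 1.

**Corollary 1.** For every $N\ge3$,
$$\frac1{\gamma_*}\le\rho_{\rm st}\le\frac1{\gamma_*\cos(\pi/N)},\qquad\frac1{\frac2\pi\ln K+3}\le\rho_{\rm dyn}\le\frac1{g_*\cos(\pi/N)}.$$
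In particular, $\rho_{\rm dyn}\ln K\to\pi/2$ as $K,N\to\infty$, uniformly in $\phi$. For every fixed $a<b$, we have $\rho_{\rm dyn}<1$ when $N$ is large enough.

*Proof.* The upper bounds follow from Theorem 1. The lower bound on $\rho_{\rm dyn}$ is Theorem 2 with $\|M\|=\rho$. The lower bound on $\rho_{\rm st}$ follows from Proposition 3 and Step 4 above with $\Psi=1$. The last two claims follow from Proposition 4. ∎

**Remark 2.** If all $q_i$ vanish, (5) holds with $c$ replaced by $1$ and $w_i=r_i$. The threshold for gain budgets is then exactly $1/\gamma_*$. No refinement of the gain formula in [1], and no enlargement of its sub-operators, can pass this value.

**Remark 3.** Any free parametrization of the $R_i$ with gain at most $\gamma$ turns (15) into a free parametrization of networks. It reproduces the tanks exactly if the chosen family contains the operators $\Psi T_i\Psi^{-1}$. We do not claim that a particular architecture, such as a REN, contains them.

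## V. Example

Consider Torricelli's law, as in the benchmark of [1]. Take it on a range of levels $[h_-,h_+]$ with $h_->0$, continue it affinely outside, and use an Euler step small enough that $b\le1$. Then $K=\sqrt{h_+/h_-}$, the ratio of the largest to the smallest outflow on that range.

For $K=10$, Proposition 3 gives $\gamma_*>1.73$. Gain budgets therefore cannot approximate any ring with $\rho\ge0.58$, although the ring is stable for all $\rho<1$.

Larger ratios arise in a tank with a narrow drain and a wide overflow. For $K=10^4$, gain budgets stop below $\rho=0.02$, while (15) reaches $\rho=0.11$. Our bounds guarantee $\bar g<\gamma_*$ for all $K\ge160$.

The obstruction is already present with three tanks. For $N=3$, Corollary 1 gives
$$\frac\pi2-o(1)\le\rho_{\rm dyn}\ln K\le\pi+o(1)\qquad\text{as }K\to\infty.$$

These statements concern identical tanks whose links carry flows, and the inputs in Theorem 1 may withdraw water. They do not contradict the experiment in [1], which uses different tanks, levels as link signals and one restricted input.

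## VI. Conclusions

On rings of nonlinear tanks, gain budgets lose a factor of order $\sqrt K$ in the admissible coupling. Among the certificates of Definition 2, constant supply rates recover at most a factor $1/\cos(\pi/N)$. Frequency weighting reduces the loss to $(\frac2\pi+o(1))\ln K$, and on long rings no such certificate does asymptotically better, even for approximate models.

The remaining loss comes from the form of the supply rate. Each tank satisfies
$$|\Delta x(t+1)|-|\Delta x(t)|\le|\Delta u(t)|-|\Delta y(t)|,$$
and these inequalities compose for every $\rho<1$. This supports the use of $\ell_1$ certificates, as in [13], when learning flow networks with strong recirculation. We leave open the best threshold for filters of a given order, and the effect of restricting the inflows to be nonnegative.

## References

[1] L. Massai, D. Saccani, L. Furieri, G. Ferrari-Trecate, "Unconstrained learning of networked nonlinear systems via free parametrization of stable interconnected operators," arXiv:2311.13967, 2023.

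[2] M. Arcak, C. Meissen, A. Packard, *Networks of Dissipative Systems*, Springer, 2016.

[3] M. Revay, R. Wang, I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," *IEEE Trans. Autom. Control*, 2024.

[4] D. Saccani, L. Massai, L. Furieri, G. Ferrari-Trecate, "Optimal distributed control with stability guarantees by training a network of neural closed-loop maps," arXiv:2404.02820, 2024.

[5] D. Saccani, L. Massai, G. Ferrari-Trecate, "Distributed performance boosting through neural control for plug-and-play networks," arXiv:2610.23292, 2026.

[6] R. Ofir, M. Margaliot, "A networked small-gain theorem based on discrete-time diagonal stability," arXiv:2411.03380, 2024.

[7] A. Megretski, A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, 1997.

[8] V. V. Kulkarni, M. G. Safonov, "Incremental positivity nonpreservation by stability multipliers," *IEEE Trans. Autom. Control*, 2002.

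[9] R. Sepulchre, T. Chaffey, F. Forni, "On the incremental form of dissipativity," arXiv:2208.04879, 2022.

[10] T. Chaffey, F. Forni, R. Sepulchre, "Graphical nonlinear system analysis," arXiv:2107.11272, 2021.

[11] M. Cantoni, C.-Y. Kao, M. A. Fabbro, "Integral quadratic constraints for asynchronous sample-and-hold links," *IEEE Trans. Autom. Control*, 2021.

[12] G. Como, "On resilient control of dynamical flow networks," arXiv:1701.03614, 2017.

[13] M. Revay, J. Umenberger, I. R. Manchester, "Distributed identification of contracting and/or monotone network dynamics," arXiv:2107.14309, 2021.

[14] M. Arcak, E. D. Sontag, "Diagonal stability of a class of cyclic systems and its connection with the secant criterion," *Automatica*, 2006.

[15] U. Jönsson, A. Rantzer, "Duality bounds in robustness analysis," *Automatica*, 1997.

[16] J. Peetre, *New Thoughts on Besov Spaces*, Duke University Mathematics Series, 1976.
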